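# Online convex tracking of polynomial models: dimension-free path-length bounds in every norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-varying signal usually belongs to a model with few degrees of freedom. For general convex costs, however, the known horizon-free tracking guarantees scale with the dimension of the linear span of the model. In this paper, we consider unions of $M$ images of polynomial maps of degree $d$ in $k$ parameters, in $\mathbb R^n$ with any norm. We give a deterministic online algorithm that chases nonnegative convex costs with competitive ratio $O((k^3\log(2knd)+\log M)^3)$ against all paths in the model. This implies a ratio polynomial in $k$, $\log d$ and $\log M$, independent of $n$. For unions of $M$ subspaces of dimension $k$, the ratio improves to $O((k+\log M)\log^2(2M))$. For $n_1\times n_2$ matrices of rank at most $r$, in any unitarily invariant norm, we obtain the optimal order $r\max\{n_1,n_2\}$. For Lipschitz costs, we deduce dynamic regret bounds with no dependence on the horizon, and we apply them to system identification. The estimates may leave the model, and the algorithms are not claimed to run in polynomial time.

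## I. INTRODUCTION

Many estimation problems in control and signal processing concern a long vector that changes in time but has a short description. Examples are a regression vector with few active entries, the impulse response of a low-order system, the echo of a few moving targets, and a low-rank matrix. For static signals, compressed sensing shows that the length of the description governs the difficulty of recovery. It is natural to ask whether the same holds for tracking.

In online convex optimization, tracking is evaluated through the dynamic regret, which is bounded in terms of the path length of a reference sequence [1]. For strongly convex costs, bounds with no explicit dependence on the horizon $T$ are available [2]. Fosson [3] obtained such a bound for online iterative soft thresholding on the Elastic-net; see [4] for later developments. The constants in [3] diverge as the Tikhonov weight vanishes, and they do not depend on the sparsity. When that bound is written in terms of the signal, it also charges for the variation of the sensing matrices. Analyses that do exploit sparsity, such as [5], assume restricted isometries.

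Without strong convexity, the relevant theory is that of chasing convex bodies and functions [6], [7]. Its competitive ratio is $O(n)$ [8], [9], and Christianson [10] recently proved that this order is optimal in every norm. These results do not use the structure of the signal. For instance, first-order systems have two parameters, but their impulse responses of length $n$ span $\mathbb R^n$.

The aim of this work is to replace the ambient dimension by the complexity of the model. We prove that every polynomially parametrized model can be tracked, in every norm, with a constant that is polynomial in the number of parameters and in the logarithm of the degree (Theorem 1). The model may be unbounded, nonconvex and singular. The costs need only be convex and nonnegative. For systems of fixed order, the constant drops from $O(n)$ to $O(\log^3 n)$. In the worst case over norms, $\Omega(\log^2 n)$ is necessary already for curves of degree $n$. For low-rank matrices in unitarily invariant norms, we determine the optimal order (Theorem 2).

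The paper is organized as follows. Section II states the problem, and Section III describes the method. Section IV contains the analysis and the lower bounds. Section V treats an identification example, and Section VI concludes.

## II. PROBLEM STATEMENT

Let $X=(\mathbb R^n,\|\cdot\|)$ be a normed space. At each time $t$, a convex cost $f_t:X\to[0,\infty)$ is revealed, and the player then computes an estimate $x_t\in X$. For example, given measurements $y_t=A_tv_t+e_t$, one can take $f_t(x)=\|y_t-A_tx\|_2$.

All paths start at the origin. The loss and the length of a path $v=(v_1,\dots,v_T)$ are
$$L_T(v):=\sum_{t=1}^Tf_t(v_t),\qquad P_T(v):=\sum_{t=1}^T\|v_t-v_{t-1}\|,\qquad v_0=0 .$$

A *model* is a set $\Sigma\subseteq X$ that contains the origin and is known to the player. We say that $\Sigma$ is **$\kappa$-trackable** if a deterministic online algorithm guarantees
$$L_T(x)\le L_T(v)+P_T(v),\qquad P_T(x)\le\kappa\,\big(L_T(v)+P_T(v)\big)\tag{1}$$
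for all costs, all $T$, and all paths $v$ in $\Sigma$. Such an algorithm is $(1+\kappa)$-competitive for the total cost $L_T+P_T$ against paths in $\Sigma$.

If the player must act before seeing $f_t$, it plays $x_{t-1}$. Its dynamic regret is then
$$\mathbf{Reg}^d_T(v):=\sum_{t=1}^T\big(f_t(x_{t-1})-f_t(v_t)\big).$$

Let $k,d,M\ge1$. A **polynomial model of type $(k,d,M)$** is a set
$$\Sigma=\{0\}\cup\sigma^1(\mathbb R^k)\cup\dots\cup\sigma^M(\mathbb R^k),$$
where each $\sigma^j:\mathbb R^k\to\mathbb R^n$ is polynomial of degree at most $d$. Trackability passes to subsets, so constrained parameters and piecewise polynomial maps are covered. Rational maps are covered too, since the image of $\sigma/q$ lies in that of $(\alpha,s)\mapsto s\sigma(\alpha)$.

Path length is measured on the signal. This matters near singularities of the model, where a small change of the signal can require a large change of the parameters.

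Throughout, $C$ and $c_0$ denote positive absolute constants, whose values may change from line to line.

## III. PROPOSED METHOD

The method writes the signal as a short sum of vectors from low-dimensional subspaces, plus a slowly varying remainder. It then averages the optimal representations of the past under random linear perturbations.

### A. Perturbed optimal paths

The algorithm is specified by the following data:

- a finite-dimensional normed space $Y$ and a closed set $\mathcal M\subseteq Y$ containing $0$;
- a linear map $\Pi:Y\to X$ and a number $\gamma>0$;
- a Lipschitz probability density $p$ on $Y^*$, supported in $\{\|\theta\|_{Y^*}\le1/2\}$.

Let $h_0=0$ and $w_0=0$. For $\|\theta\|_{Y^*}<1$, define
$$h_t(\theta):=\max_{w_1,\dots,w_t\in\mathcal M}\Big\{\langle\theta,w_t\rangle-\sum_{s=1}^t\big(\gamma f_s(\Pi w_s)+\|w_s-w_{s-1}\|_Y\big)\Big\}.\tag{2}$$
The objective is at most $-(1-\|\theta\|_{Y^*})\sum_s\|w_s-w_{s-1}\|_Y$, so the maximum is attained. The function $h_t$ is finite and convex, hence locally Lipschitz and almost everywhere differentiable. Where it exists, $\nabla h_t(\theta)$ is the endpoint of every maximizing path. In particular, it lies in $\mathcal M$.

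**Algorithm 1.** Set $x_0=0$. For $t=1,2,\dots$, receive $f_t$ and output
$$x_t=\Pi\int\nabla h_t(\theta)\,p(\theta)\,d\theta .$$

### B. The algorithm for flat models

A *secant* of a set is a difference of two of its points. A vector $\xi$ is *close* to a subspace $E$ if $\operatorname{dist}(\xi,E)\le\|\xi\|/n$.

**Definition 1.** A model $\Sigma$ is *$(k,N)$-flat* if there is a family $\mathcal E$ of at most $N$ nonzero subspaces, each of dimension at most $k$, such that:

(a) $\Sigma$ is a union of at most $N$ pieces, and all secants of each piece are close to one member of $\mathcal E$, called the subspace of that piece;

(b) every secant of $\Sigma$ is close to some member of $\mathcal E$.

For such a model, let $H:=1+\log N$. We build $Y$ from blocks $V_b\subseteq X$, grouped into levels $\mathcal B_0,\dots,\mathcal B_N$.

- Level $0$ has the single block $X$, and weight $\omega_0:=n$.
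- Level $l\ge1$ has one block $E+E'$ for each pair $(E,E')\in\mathcal E^2$, and weight $\omega_l:=1+(l/H)^2$.

We set
$$Y:=\bigoplus_bV_b,\qquad\|w\|_Y:=\sum_{l=0}^N\omega_l\sum_{b\in\mathcal B_l}\|w_b\|,\qquad\Pi w:=\sum_bw_b,\qquad\gamma:=600H .$$
The set $\mathcal M$ consists of the vectors with at most one nonzero block in each level. Finally,
$$p(\theta)\ \propto\ \prod_{l=0}^N\prod_{b\in\mathcal B_l}\Big(1-\frac{2\|\theta_b\|_{V_b^*}}{\omega_l}\Big)_+^{m_l},\qquad m_l:=1+\lfloor\log|\mathcal B_l|\rfloor.\tag{3}$$

### C. Related literature

The closest work is that of Sellke [9]. For $\mathcal M=Y=X$, Algorithm 1 is a variant of his functional Steiner point, which builds on [11]. Lemma 1 and the linearization in Corollary 1 follow his arguments. His movement bound is linear in the dimension. We replace it with a one-sided inequality that charges for only one block per level.

Argue, Gupta and Guruganesh [12] obtain Euclidean ratios independent of $n$ when each request lies in a low-dimensional affine subspace. Here the requests are unrestricted, and they do not reveal which part of the model contains the signal.

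A model with $N$ points can be treated as a metrical task system, with ratio $O(\log^2N)$ [13]. This is optimal for general metrics [14]. Discretizing a continuous model, however, requires a bounded domain and introduces an error at every step.

The random ranking in Lemma 4 is familiar from randomized search trees [15] and tree embeddings [16]. Lemma 5 is modeled on Kurdyka's decomposition into pieces on which inner and outer distances are comparable [17]. We need a number of pieces whose logarithm is polynomial in $k$. We prove such a bound directly, allowing the pieces to be disconnected.

## IV. REGRET ANALYSIS

Lemmas 1–4 show that flat models are trackable. Lemmas 5 and 6 show that polynomial models are flat. The first two lemmas hold for any data as in Section III-A.

Let $\Delta_t:=h_{t-1}-h_t$. Fix any path $w_1,\dots,w_T$ in $\mathcal M$, and put
$$B:=\gamma\sum_{t=1}^Tf_t(\Pi w_t)+2\sum_{t=1}^T\|w_t-w_{t-1}\|_Y .$$

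**Lemma 1.** *On the open unit ball of $Y^*$, we have $\Delta_t\ge0$ and $\sum_{t\le T}\Delta_t\le B$. Almost everywhere on the support of $p$, we have $\|\nabla h_T\|_Y\le2B$. Moreover, $\gamma L_T(x)\le B$.*

*Proof.* Let $w^*$ maximize (2). Delete its last point and use $\langle\theta,w_t^*-w^*_{t-1}\rangle\le\|w_t^*-w^*_{t-1}\|_Y$. This gives
$$\Delta_t(\theta)\ge\gamma f_t(\Pi w_t^*)\ge0.$$
Evaluating the objective at the fixed path $w$ gives $\sum_t\Delta_t=-h_T\le B$. By Jensen's inequality, $\gamma f_t(x_t)\le\int\Delta_t\,p$, and summing yields $\gamma L_T(x)\le B$. Finally, $h_T\le-\frac12\|\nabla h_T\|_Y$ almost everywhere on the support of $p$. ∎

**Lemma 2 (One-sided inequality).** *For every convex, positively homogeneous $\Phi:Y\to\mathbb R$,*
$$\int\big[\Phi(\nabla h_{t-1})-\Phi(\nabla h_t)\big]\,p\ \le\ \int\Delta_t\,\Phi(-\nabla p).$$

*Proof.* Use dual coordinates on $Y$ and $Y^*$. Mollify $h_{t-1}$ and $h_t$ with the same kernel. This gives smooth convex functions $h\ge\tilde h$ near the support of $p$. Let $\Phi_0$ be a mollification of $\Phi$, and set $\zeta:=\nabla\Phi_0(\nabla h)$.

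Every gradient of $\Phi_0$ is an average of subgradients of $\Phi$. Hence $\langle\zeta,a\rangle\le\Phi(a)$ for all $a\in Y$. Since both Hessians are positive semidefinite,
$$\operatorname{div}\zeta=\operatorname{tr}\big(\nabla^2\Phi_0(\nabla h)\,\nabla^2h\big)\ge0 .$$
By convexity and integration by parts,
$$\begin{aligned}\int[\Phi_0(\nabla h)-\Phi_0(\nabla\tilde h)]\,p&\le\int\langle\zeta,\nabla(h-\tilde h)\rangle\,p\\&=-\int(h-\tilde h)\big(p\operatorname{div}\zeta+\langle\zeta,\nabla p\rangle\big)\\&\le\int(h-\tilde h)\,\Phi(-\nabla p).\end{aligned}$$
Now let the mollification radii tend to zero. The functions converge locally uniformly. The gradients of $h$ and $\tilde h$ converge almost everywhere and stay bounded on the support of $p$. Dominated convergence concludes the proof. ∎

**Lemma 3.** *With the data of Section III-B, $P_T(x)\le C(k+H)H\,B$.*

*Proof.* Choose $\varphi\in X^*$ of norm at most one with $\varphi(x_{t-1}-x_t)=\|x_{t-1}-x_t\|$. Apply Lemma 2 to
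$$\Phi(w):=\sum_l\max_{b\in\mathcal B_l}\big(\|w_b\|+\varphi(w_b)\big).$$
Each term inside a maximum is nonnegative and vanishes when $w_b=0$. Therefore $\Phi(w)=\sum_b\|w_b\|+\varphi(\Pi w)$ on $\mathcal M$. With $\Psi_t:=\int\sum_b\|\nabla_bh_t\|\,p$, we obtain
$$\|x_t-x_{t-1}\|+\Psi_{t-1}-\Psi_t\le2\int\Delta_t\sum_l\max_{b\in\mathcal B_l}\|\nabla_bp\| .$$
We have $\Psi_0=0$. All weights are at least one, so $\Psi_T\le2B$ by Lemma 1. Summing over $t$,
$$P_T(x)\le2B\Big(1+\sum_l\int\max_{b\in\mathcal B_l}\|\nabla_bp\|\Big).\tag{4}$$

Fix a level $l$, and write $m=m_l$. Under $p$, the variable $R_b:=2\|\theta_b\|_{V_b^*}/\omega_l$ has law $\mathrm{Beta}(a,m+1)$, where $a=\dim V_b$. Moreover,
$$\frac{\|\nabla_bp\|}{p}=\frac{2m}{\omega_l(1-R_b)},\qquad\mathbb E(1-R_b)^{-m}=\binom{a+m}{m}\le\Big(\frac{e(a+m)}m\Big)^m.$$
Bound the maximum by the $\ell_m$ norm, and use Jensen's inequality and $|\mathcal B_l|^{1/m}\le e$. This gives
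$$\int\max_{b\in\mathcal B_l}\|\nabla_bp\|\le\frac{2e^2}{\omega_l}\Big(m_l+\max_{b\in\mathcal B_l}\dim V_b\Big).$$
Level $0$ contributes at most $4e^2$. The other levels contribute at most $C(k+H)H$ in total, because $\sum_{l\ge1}\omega_l^{-1}\le\pi H/2$. ∎

**Lemma 4 (Path lifting).** *Let $\Sigma$ be $(k,N)$-flat. For every path $v$ in $\Sigma$, there is a path $w$ in $\mathcal M$ with $\Pi w_t=v_t$ and*
$$\sum_{t=1}^T\|w_t-w_{t-1}\|_Y\le300H\,P_T(v).$$

*Proof.* Let $j_t$ be a piece containing $v_t$, and let $\delta_t:=\|v_t-v_{t-1}\|$. Rank the pieces uniformly at random. This ranking is used only in the analysis.

*Construction.* At time $t$, we keep a stack of times $0=\tau_0<\tau_1<\dots<\tau_{\ell_t}=t$. The ranks of $j_{\tau_1},\dots,j_{\tau_{\ell_t}}$ strictly decrease, so $\ell_t\le N$. Level $l$ has the piece $j_{\tau_l}$ and *owns* the steps $s\in(\tau_{l-1},\tau_l]$. Let $\lambda_l$ be the sum of $\delta_s$ over these steps.

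Level $l$ stores a vector $z_l$ in a block $(E,E')$, where $E$ is the subspace of its piece. We maintain the invariant
$$\|v_{\tau_l}-v_{\tau_{l-1}}-z_l\|\le\lambda_l/n.\tag{5}$$
Level $0$ stores $v_t-\sum_{l\ge1}z_l$, which is the sum of the error vectors in (5). These vectors define $w_t\in\mathcal M$, and $\Pi w_t=v_t$.

To pass from time $t-1$ to time $t$, remove all levels whose piece has lower rank than $j_t$. Let $a\ge0$ be the last remaining level, and let $\xi:=v_t-v_{\tau_a}$. We say that the steps in $(\tau_a,t]$ are *moved* at time $t$. Their total length $\Lambda_t$ is at least $\|\xi\|$. Let $E$ be the subspace of $j_t$.

- If $a\ge1$ and $j_{\tau_a}=j_t$, then $\xi$ is close to $E$. Add to $z_a$ a point of $E$ nearest to $\xi$, and reset $\tau_a:=t$.
- Otherwise, choose $E'\in\mathcal E$ to which $\xi$ is close. Open level $a+1$, with $\tau_{a+1}:=t$ and block $(E,E')$. Store there a point of $E'$ nearest to $\xi$.

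Both operations preserve (5).

*Cost.* A removed vector has norm at most $2\lambda_l$. The added vector has norm at most $2\Lambda_t$. The vector at level $0$ changes by at most $2\Lambda_t/n$. The index of the level owning step $s$ equals $\ell_s$ at time $s$ and never increases afterwards. Hence
$$\|w_t-w_{t-1}\|_Y\le6\sum_{s\text{ moved at time }t}\omega_{\ell_s}\delta_s .$$
If step $s$ is moved $\mu_s$ times, the total length of $w$ is thus at most $6\sum_s\mu_s\omega_{\ell_s}\delta_s$.

*Expectation.* By induction on $t$, the piece of the level owning $s$ at time $t$ has the highest rank among $j_s,\dots,j_t$. Therefore $\mu_s$ is the number of strict records of rank in $j_s,\dots,j_T$. Likewise, $\ell_s$ is the number of strict records in $j_s,j_{s-1},\dots,j_1$.

Only the first appearance of a piece can be a record. Each of these two counts is therefore a sum of at most $N$ independent Bernoulli variables with means $1,\frac12,\frac13,\dots$. Such a sum $S$ satisfies
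$$\mathbb ES\le H,\qquad\mathbb Ee^{S/H}\le\exp\big(H(e^{1/H}-1)\big)\le e^2,\qquad\mathbb ES^3\le6e^2H^3 .$$
By Hölder's inequality,
$$\mathbb E[\mu_s\omega_{\ell_s}]=\mathbb E\mu_s+H^{-2}\,\mathbb E[\mu_s\ell_s^2]\le(1+6e^2)H\le50H.$$
Some ranking therefore gives the stated bound. ∎

We now turn to the geometry of polynomial models. Besides Sard's theorem, we use two classical facts.

- *Bézout's bound.* A system of $k$ polynomial equations of degree at most $D$ in $k$ variables has at most $D^k$ real solutions with nonsingular Jacobian.
- *Sign patterns* [18, Section 6.2]. A list of $s$ polynomials of degree at most $D$ in $k$ variables realizes at most $(CsD)^k$ sign vectors in $\{-,0,+\}^s$.

Let $\sigma:\mathbb R^k\to\mathbb R^\nu$ be polynomial of degree at most $D$, where $D\ge2$. Assume that its last $k$ coordinates equal $\alpha/R$ for some $R>0$. For an open set $U\subseteq\mathbb R^k$, let $\rho_U(\alpha,\alpha')$ be the infimum of the $\ell_\infty$ lengths of the images under $\sigma$ of Lipschitz curves joining $\alpha$ to $\alpha'$ in $U$. Clearly, $\rho_U(\alpha,\alpha')\ge\|\sigma(\alpha)-\sigma(\alpha')\|_\infty$.

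A *cell of codimension $c$* is a set
$$Z=\{g_1=\dots=g_c=0,\ q_1\ge0,\dots,q_s\ge0\}\subset\mathbb R^k$$
defined by polynomials, where $q_1(\alpha)=\text{const}-\|\alpha\|_2^2$ and $\nabla g_1,\dots,\nabla g_c$ are linearly independent at every point of $Z$. Cells are compact.

**Lemma 5.** *Let $Z$ be a cell of codimension $0$, defined by $s$ inequalities of degree at most $D$. Let $U\supseteq Z$ be open, and put*
$$D_*:=(2k)^kD,\qquad\Gamma:=2(s+k\nu^k)(5\nu D_*)^k .$$
*Then $Z$ can be colored with at most $\Gamma^{k+1}$ colors so that any two points of the same color satisfy*
$$\rho_U(\alpha,\alpha')\le(130k)^k\,\|\sigma(\alpha)-\sigma(\alpha')\|_\infty .$$

*Proof.* We prove the following claim by induction on $i=k-c$. Let $Z\subseteq U$ be a cell of codimension $c$, with at most $s+c\nu^k$ inequalities and with all degrees at most $(2k)^cD$. Then $Z$ has a coloring as above, with at most $\Gamma^{i+1}$ colors and constant $(130k)^i$.

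For $i=0$, the cell has at most $D_*^k$ points by Bézout's bound, and we give them distinct colors. Now let $i\ge1$.

*Step 1: well-conditioned projections.* For $I\subseteq\{1,\dots,\nu\}$ with $|I|=i$, define
$$J_I:=\det\big(\nabla g_1,\dots,\nabla g_c,(\nabla\sigma_j)_{j\in I}\big).$$
The gradients $\nabla\sigma_j$ span $\mathbb R^k$, so at every point of $Z$ some $J_I$ is nonzero. Cover $Z$ by the at most $\nu^k$ sets
$$Z_I:=Z\cap\{J_I^2-J_{I'}^2\ge0\text{ for all }I'\}.$$
Fix $I$, and append these inequalities to the list $(q_j)$. The set
$$V:=U\cap\{g_1=\dots=g_c=0\}\cap\{|J_{I'}|<2|J_I|\text{ for all }I'\}$$
is an $i$-dimensional manifold containing $Z_I$. The map $\pi:=(\sigma_j)_{j\in I}:V\to\mathbb R^i$ is a local diffeomorphism. By Bézout's bound, its fibers have at most $D_*^k$ points. By Cramer's rule, every tangent vector $\xi$ of $V$ satisfies
$$\|d\sigma(\xi)\|_\infty\le2k\,\|d\pi(\xi)\|_\infty.\tag{6}$$

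*Step 2: a regular boundary.* For $\eta>0$, let
$$Z':=\{g_1=\dots=g_c=0,\ q_j\ge-\eta\text{ for all }j\}.$$
These compact sets decrease to $Z_I$ as $\eta\downarrow0$, so $Z'\subseteq V$ for small $\eta$. By Sard's theorem, we can choose such an $\eta$ for which $-\eta$ is a regular value of every $q_j|_V$.

Each face $F_j:=Z'\cap\{q_j=-\eta\}$ is then a cell of codimension $c+1$, with at most $s+(c+1)\nu^k$ inequalities and degrees at most $(2k)^{c+1}D$. The induction hypothesis applies to it. The set $O:=Z'\setminus\bigcup_jF_j$ is open in $V$ and contains $Z_I$.

*Step 3: sections.* A *section* is a continuous right inverse of $\pi$ with values in $O$. Two sections that agree at one point of a convex common domain agree on all of it.

For $\alpha\in O$, let $r(\alpha)$ be the supremum of the radii of the open $\ell_\infty$ balls centered at $\pi(\alpha)$ that carry a section through $\alpha$. The function $r$ is positive and bounded. By uniqueness, the open ball of radius $r(\alpha)$ carries such a section $\psi_\alpha$.

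By (6), $\sigma\circ\psi_\alpha$ is $2k$-Lipschitz. Hence $\psi_\alpha$ is Lipschitz, and it extends to the closed ball with values in $Z'$. The extension must meet a face. Otherwise, its image would be a compact subset of $O$ on which $\pi$ is injective. The local diffeomorphism $\pi$ would then be injective on a neighborhood of that set, which would give a section over a larger ball.

Lifting a radial segment, we thus find a point $\alpha^\partial$ on some face with
$$\rho_U(\alpha,\alpha^\partial)\le2k\,r(\alpha).\tag{7}$$

*Step 4: patches with bounded overlap.* For $\alpha\in Z_I$, let $Q$ be the half-open dyadic cube that contains $\pi(\alpha)$ and whose side $a$ satisfies $8a\le r(\alpha)<16a$. Let $5Q$ be its concentric dilate. The *patch* of $\alpha$ is the pair $(Q,\psi_\alpha|_{5Q})$.

We claim that any $z\in\mathbb R^i$ belongs to $5Q$ for at most $2\cdot5^kD_*^k$ patches. Consider such a patch, arising from $\alpha$, and let $\beta:=\psi_\alpha(z)$. Since $\|z-\pi(\alpha)\|_\infty\le3a$, restricting $\psi_\alpha$ gives
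$$r(\beta)\ge r(\alpha)-3a\ge5a.$$
Thus $\psi_\beta$ is defined at $\pi(\alpha)$, and by uniqueness it passes through $\alpha$. Restricting $\psi_\beta$ now gives $r(\beta)\le r(\alpha)+3a<19a$.

There are at most $D_*^k$ choices of $\beta$. For each, there are at most two choices of $a$, and then at most $5^k$ choices of $Q$. These data determine the patch, which proves the claim.

Say that two distinct patches *conflict* if the $\ell_\infty$ distance between their cubes is smaller than the larger side. There are finitely many patches of each side, so we can list all patches by nonincreasing side. If a patch with cube $Q$ conflicts with an earlier patch with cube $Q'$, then the center of $Q$ lies in $5Q'$. By the claim, a greedy coloring with $2\cdot5^kD_*^k$ colors gives different colors to conflicting patches.

*Step 5: the coloring.* The color of $\alpha\in Z$ consists of an index $I$ with $\alpha\in Z_I$, the color of its patch, an index $j$ with $\alpha^\partial\in F_j$, and the color of $\alpha^\partial$ in $F_j$. This uses at most $\Gamma^{i+1}$ colors.

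Let $\alpha,\beta$ have the same color, and let $\delta:=\|\sigma(\alpha)-\sigma(\beta)\|_\infty$. If they have the same patch, lifting a segment gives $\rho_U(\alpha,\beta)\le2k\delta$. Otherwise their patches do not conflict, so both sides are at most $\delta$, and $r(\alpha),r(\beta)\le16\delta$. By (7),
$$\|\sigma(\alpha^\partial)-\sigma(\beta^\partial)\|_\infty\le(1+64k)\delta .$$
Using (7) again, together with the induction hypothesis,
$$\rho_U(\alpha,\beta)\le64k\delta+(130k)^{i-1}(1+64k)\delta\le(130k)^i\delta .\qquad∎$$

**Lemma 6.** *In any norm on $\mathbb R^n$, a polynomial model of type $(k,d,M)$ is $(k,N)$-flat with*
$$\log N\le C\big(k^3\log(2knd)+\log M\big).$$

*Proof.* In the coordinates of an Auerbach basis, $\|\xi\|_\infty\le\|\xi\|\le n\|\xi\|_\infty$. This change of coordinates preserves degrees. It therefore suffices to approximate secants with relative $\ell_\infty$ error $\varepsilon:=n^{-2}$.

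We use the following count twice. Let $g_0,\dots,g_s$ be polynomials of degree at most $D$ in $k$ variables, and let $0<\eta\le1$. At the points where $g_0\ne0$ and all ratios $g_j/g_0$ lie in $[-1,1]$, round these ratios down to multiples of $\eta$. The result is determined by the signs of $g_0$ and of $g_j-\tau g_0$, for $\tau\in\eta\mathbb Z\cap[-2,2]$. Hence
$$\text{at most }(CsD/\eta)^k\text{ rounded vectors occur.}\tag{8}$$

*Property (b).* The secants of $\Sigma$ are the values of at most $(M+1)^2$ polynomial maps in $2k$ variables. Divide a nonzero secant by a coordinate of largest modulus, and round with $\eta=\varepsilon$. The secant is close to the line spanned by the result. By (8), at most $(M+1)^2n(Cnd/\varepsilon)^{2k}$ lines arise.

*Property (a).* Fix one of the maps $\sigma^j$ and an integer $R\ge1$. Put
$$\sigma(\alpha):=(\sigma^j(\alpha),\alpha/R),\qquad\nu:=n+k,\qquad\eta:=\frac{\varepsilon}{2k(130k)^k}.$$
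For $|I|=k$, let $J_I:=\det d\sigma_I$. Where $J_I\ne0$, write $d\sigma=A\,d\sigma_I$, with $A=A(\alpha)$ a $\nu\times k$ matrix. The entries of $J_IA$ are polynomials of degree at most $kd$.

At each point, choose $I$ to maximize $|J_I|$. Then $J_I\neq 0$, and the entries of $A$ lie in $[-1,1]$ by Cramer's rule. Round them down to multiples of $\eta$, obtaining a matrix $A^0$. By (8), at most $\nu^k(C\nu k^2d/\eta)^k$ pairs $(I,A^0)$ occur.

For each such pair, consider the cell $Z$ defined by
$$\|\alpha\|_2^2\le R^2,\qquad J_I^2\ge J_{I'}^2\ \ \text{for all }I',\qquad(J_IA_{ab}-J_IA^0_{ab})^2\le\eta^2J_I^2\ \ \text{for all }a,b .$$
These cells cover the ball of radius $R$. Each lies in the corresponding open set
$$U:=\{J_I\ne0,\ |A_{ab}-A^0_{ab}|<2\eta\text{ for all }a,b\}.$$
Along any curve in $U$, the $\ell_\infty$ speed of $\sigma-A^0\sigma_I$ is at most $2k\eta$ times that of $\sigma$.

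Apply Lemma 5 with $D=2kd$ and $s\le1+\nu^k+\nu k$. For two points of the same color, the secant $\xi=\sigma(\alpha)-\sigma(\alpha')$ satisfies
$$\|\xi-A^0\xi_I\|_\infty\le2k\eta\,\rho_U(\alpha,\alpha')\le\varepsilon\|\xi\|_\infty .$$
Let $E$ be the projection of the range of $A^0$ onto the first $n$ coordinates. Then $\dim E\le k$, and
$$\operatorname{dist}_\infty\big(\sigma^j(\alpha)-\sigma^j(\alpha'),E\big)\le\varepsilon\|\sigma^j(\alpha)-\sigma^j(\alpha')\|_\infty+\varepsilon\|\alpha-\alpha'\|_\infty/R.\tag{9}$$
Taking all cells together, we have colored the ball with at most $N_0$ colors. Here $N_0$ does not depend on $R$, and $\log N_0\le Ck^3\log(2knd)$.

It remains to let $R\to\infty$. The subspaces belong to a finite set independent of $R$. We can therefore pass to a subsequence along which each color has a fixed subspace. Extend the colorings arbitrarily to $\mathbb R^k$, and take a cluster point in the compact product space $\{1,\dots,N_0\}^{\mathbb R^k}$. Two points with the same limiting color satisfy (9) for arbitrarily large $R$, so they satisfy it without the last term.

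The images of the color classes, for $j=1,\dots,M$, together with $\{0\}$, are the required pieces. Any zero subspace can be replaced by a line. ∎

We can now prove the main result.

**Theorem 1.** *Let $\|\cdot\|$ be any norm on $\mathbb R^n$, and let $k\ge1$.*

*(a) Every polynomial model of type $(k,d,M)$ is $\kappa$-trackable with*
$$\kappa\le C\big(k^3\log(2knd)+\log M\big)^3 .$$
*It is also $\kappa$-trackable with $\kappa\le Ck^9\big(k\log(2d)+\log M\big)^3$, independently of $n$.*

*(b) Every union of $M$ subspaces of dimension at most $k$ is $\kappa$-trackable with*
$$\kappa\le C(k+\log M)\log^2(2M).$$

*Proof.* Consider first any $(k,N)$-flat model, and let $v$ be a path in it. The lift given by Lemma 4 satisfies $B\le\gamma(L_T(v)+P_T(v))$. By Lemmas 1 and 3, Algorithm 1 satisfies (1) with
$$\kappa\le C(k+H)H^2 .\tag{10}$$
Lemma 6 now gives the first bound in (a). The span of the model has dimension at most $M(d+1)^k$. Running the algorithm in this span gives the second bound.

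A union of subspaces $E_1,\dots,E_M$ is $(2k,M^2)$-flat, with $\mathcal E=\{E_i+E_j\}$. Hence (b) follows from (10). ∎

**Corollary 1.** *Let $\Sigma$ be $\kappa$-trackable, and let the costs be nonnegative, convex and $G$-Lipschitz, with $G$ known. For every $\varepsilon>0$, there is a deterministic algorithm such that*
$$\mathbf{Reg}^d_T(v)\le\varepsilon L_T(v)+\big(1+\varepsilon^{-1}\big)\kappa G\,P_T(v)$$
*for all $T$ and all paths $v$ in $\Sigma$. It uses one value and one subgradient of each cost.*

*Proof.* Take $g_t\in\partial f_t(x_{t-1})$, and let
$$\tilde f_t(x):=\big(f_t(x_{t-1})+\langle g_t,x-x_{t-1}\rangle\big)_+ .$$
This function is convex and $G$-Lipschitz. It satisfies $0\le\tilde f_t\le f_t$ and $\tilde f_t(x_{t-1})=f_t(x_{t-1})$. Run the tracking algorithm on $\tilde f_t/\Lambda$, with $\Lambda:=\kappa G/\varepsilon$. By (1),
$$\sum_tf_t(x_{t-1})\le\sum_t\tilde f_t(x_t)+GP_T(x)\le(\Lambda+\kappa G)\Big(\frac{L_T(v)}\Lambda+P_T(v)\Big).\qquad∎$$

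**Remark 1.** Suppose that the minimum value of each cost is available, and that each cost has a minimizer in $\Sigma$. Applying Corollary 1 to $f_t-\min f_t$ gives $\mathbf{Reg}^d_T(z)\le2\kappa GP_T(z)$ for every path $z$ of such minimizers, including the shortest one. This is the regret considered in [2], [3], with no need for strong convexity or uniqueness of the minimizers.

### A. Low-rank matrices

Theorem 1 is useful when the number of parameters is much smaller than the dimension. Low-rank matrices are outside this regime, but Lemma 2 gives a sharp result for them.

**Theorem 2.** *Let $1\le r\le n_1\le n_2$, and equip $\mathbb R^{n_1\times n_2}$ with any unitarily invariant norm. The set of matrices of rank at most $r$ is $Crn_2$-trackable.*

*Proof.* Let $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm tr}$ denote the operator and nuclear norms. Rescaling the norm does not affect trackability, since the costs can be rescaled too. We may thus assume that a partial isometry of rank $r$ has norm $r$.

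Averaging over permutations of the singular values gives $\|w\|_{\rm tr}\le\|w\|$ when $w$ has rank at most $r$. Splitting the ordered singular values into groups of $r$ then gives
$$\|w\|_{\rm tr}\le2\|w\|\ \ \text{if }\operatorname{rank}w\le2r,\qquad\|w\|\le r\|w\|_{\rm op}+\|w\|_{\rm tr}\ \ \text{for all }w.\tag{11}$$
Run Algorithm 1 with the nuclear norm on $Y=\mathbb R^{n_1\times n_2}$, and with $\mathcal M=\Sigma$, $\Pi=\mathrm{id}$ and $\gamma=4$. Taking $w=v$, we have $B\le4(L_T(v)+P_T(v))$. Lemma 1 gives the first inequality in (1).

To define $p$, start from the law of a matrix with independent $\mathcal N(0,1/(256n_2))$ entries. Under this law, $\mathbb E\|\theta\|_{\rm op}\le1/8$. Multiply its density by $\min\{1,(2-4\|\theta\|_{\rm op})_+\}$, and normalize. By Markov's inequality, the normalizing integral is at least $1/2$. Consequently,
$$\int\|\nabla p\|_{\rm op}\le2(32n_2+4)\le72n_2 .$$
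Lemma 2 with linear $\Phi$ gives $\|x_t-x_{t-1}\|_{\rm op}\le\int\Delta_t\|\nabla p\|_{\rm op}$. Hence $\sum_t\|x_t-x_{t-1}\|_{\rm op}\le72n_2B$.

Next, choose $\varphi$ with $\|\varphi\|_{\rm op}\le1$ and $\langle\varphi,x_{t-1}-x_t\rangle=\|x_{t-1}-x_t\|_{\rm tr}$. Define
$$\Phi(w):=\max\{\langle\zeta,w\rangle:\ \operatorname{rank}\zeta\le2r,\ \|\zeta-\varphi\|_{\rm op}\le1\}.$$
For all $w$, we have $\Phi(w)\le4r\|w\|_{\rm op}$ and $\Phi(w)\le\langle\varphi,w\rangle+\|w\|_{\rm tr}$. The second inequality is an equality on $\Sigma$. Indeed, if $w=USV^\top$ is a reduced singular value decomposition, it is attained by the feasible matrix
$$\zeta=\varphi+UV^\top-(I-UU^\top)\varphi(I-VV^\top).$$
Apply Lemma 2 and telescope the potential $\int\|\nabla h_t\|_{\rm tr}\,p$, as in (4). This gives
$$\sum_t\|x_t-x_{t-1}\|_{\rm tr}\le(2+288rn_2)B.$$
Together with (11), this proves the second inequality in (1). ∎

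### B. Consequences and lower bounds

We compare these results with two known lower bounds.

- In every $k$-dimensional normed space, chasing convex bodies has competitive ratio $\Omega(k)$ [10].
- There are metric spaces with $n+1$ points on which the randomized $n$-server problem has competitive ratio $\Omega(\log^2n)$ [14]. In this problem, the single unoccupied point must leave each requested location.

**Proposition 1.**

*(a) In any norm, if a $\kappa$-trackable model contains a subspace of dimension $k$, then $\kappa\ge c_0k$.*

*(b) For infinitely many $n$, there are a norm on $\mathbb R^n$ and a model with $n+1$ points that is $\kappa$-trackable only if $\kappa\ge c_0\log^2n$.*

*Proof.* Given closed convex sets $K_t$, run the tracking algorithm on $f_t=\lambda\operatorname{dist}(\cdot,K_t)$. Replace $x_t$ with a nearest point of $K_t$. By (1), the resulting path has length at most $(\kappa+2/\lambda)P_T(v)$ whenever $v_t\in K_t\cap\Sigma$. Here $\lambda$ can be arbitrarily large. Taking the sets inside the subspace, (a) follows from [10].

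For (b), take a metric space $\{0,\dots,n\}$ from [14]. Let $X$ be the space of signed measures of total mass zero on it, with the Kantorovich norm. Let $\Sigma:=\{\delta_i-\delta_0:0\le i\le n\}$, where $\delta_i$ is the unit mass at $i$. Represent a request at $j$ by $K_t:=\operatorname{conv}\{\delta_i-\delta_0:i\ne j\}$.

The chosen points of $K_t$ are probability distributions that avoid the requests. Optimal couplings of successive distributions define a randomized online algorithm with competitive ratio $\kappa+2/\lambda$. The claim follows from [14]. ∎

These bounds concern the constant $\kappa$ in (1), and they have the following consequences.

- Theorem 2 is optimal up to an absolute constant, because the matrices supported on $r$ fixed rows form a subspace of dimension $rn_2$.
- The set in (b) lies on $n$ lines. For $k\le\log M$, Theorem 1(b) is therefore within a factor $O(\log M)$ of the best possible bound over all norms and all such unions. For bounded $M$, it has the optimal order $k$.
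- The same set lies on a polynomial curve of degree at most $n$. For fixed $k$, with $M=1$ and $d=n$, the worst-case constant is therefore between $\Omega(\log^2n)$ and $O(\log^3n)$.

## V. AN IDENTIFICATION EXAMPLE

Consider the time-varying system
$$y_t=\sum_{j=1}^nv_{t,j}\,u_{t-j}+e_t,\qquad|u_t|\le1 .$$
Assume that $v_t$ lists the coefficients of $z,\dots,z^n$ in the expansion of
$$\frac{b_{t,1}z+\dots+b_{t,m}z^m}{1+a_{t,1}z+\dots+a_{t,m}z^m}.$$
Thus $v_t$ is the truncated impulse response of a system of order at most $m$. Such a vector is generally not sparse.

Set the coefficients beyond order $m$ to zero. The recursion $v_{t,j}=b_{t,j}-\sum_{1\le i<j}a_{t,i}v_{t,j-i}$ shows that these vectors form a polynomial model of type $(2m,n,1)$.

Let $A_t:=(u_{t-1},\dots,u_{t-n})$. The cost $f_t(x)=|y_t-A_tx|$ is $1$-Lipschitz for the $\ell_1$ norm. For $0<\varepsilon\le1$, Theorem 1 and Corollary 1 give a predictor with
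$$\sum_{t=1}^T|y_t-A_tx_{t-1}|\le(1+\varepsilon)\sum_{t=1}^T|e_t|+\frac{Cm^9\log^3(2mn)}{\varepsilon}\sum_{t=1}^T\|v_t-v_{t-1}\|_1 .$$

The bound holds for every noise sequence and every input bounded by one, including inputs generated by feedback. It requires no persistent excitation, no separation of the poles, and no bound on the variation of $A_t$. For a constant system without noise, the absolute prediction errors have a finite sum.

The sparse TVARX problem of [3] is covered in the same way by Theorem 1(b), with $M=\binom nk$, after each cost is divided by the dual norm of its regressor.

## VI. CONCLUSIONS

We have proved that polynomial models can be tracked in every norm, under arbitrary nonnegative convex costs. The constant is polynomial in the number of parameters and polylogarithmic in the degree and in the number of polynomial maps. It does not depend on the horizon or on the ambient dimension. For low-rank matrices in unitarily invariant norms, we have determined the optimal order.

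The power of $k$ in Theorem 1(a) is unlikely to be optimal, and a logarithmic gap remains for fixed $k$. Algorithm 1 also requires nonconvex optimization over paths. It remains open for which models a comparable guarantee can be achieved in real time.
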